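# The size of a vetting equivalence class: a phase transition at one expert edge per variable

Claude

*Autonomous unpublished manuscript*

This paper determines how much ambiguity can remain, on average, once an expert's causal diagram has been vetted in the sense of Oates et al. (1). Sec. 1 poses the question and relates it to earlier work. Sec. 2 fixes notation for the results, which are stated in Sec. 3 and proved in Sec. 4. Sec. 5 treats a cohort diagram exactly, and Sec. 6 discusses consequences and limitations.

## 1. IDENTIFIABILITY CONSIDERATIONS

Vetting repairs an expert's directed acyclic graph (DAG) by adding edges, while keeping every edge that the expert drew. The outcome is a class of DAGs that conditional independences cannot distinguish. An analyst must then average over this class or use its least favourable member, so its size matters.

Sec. 3 of the corrected supplement to (1) offers 3.7 as an asymptotic upper bound on this size. That figure is the apparent limit of the mean size of a Markov equivalence class (2). Each vetting class does lie inside a Markov equivalence class. However, the expert also determines which classes enter the average, so the bound does not follow. We therefore ask: *how large can the mean size of a vetting class be when the expert draws $m$ edges on $n$ variables?*

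The answer changes at $m=n$. With $o(n)$ expert edges, the mean has the same limit as it does with none. In the worst case it stays bounded exactly when $\limsup m/n<1$. At $m=n$ it reaches $n^{(1/10+o(1))\log_2 n}$, and for dense diagrams it can be exponential in $n$.

The closest earlier work is that of Schmid and Sly (3). They proved that the mean size of a Markov equivalence class converges, and that the class of a uniformly random DAG has bounded moments. This is the case $m=0$. Large classes are known for sparse random DAGs (4), and a phase transition is known for preferential attachment graphs (5). Random DAGs under interventions are studied in (6). Work on background knowledge has addressed the orientation and counting of a given class (7-9). We know of no earlier estimates for the average over all DAGs that contain a prescribed diagram.

We borrow two ideas. The first, from (3), is to condition on enough order information to make parent sets independent. We use the lexicographically first topological order in place of the layers used there, which gives estimates that hold for every expert diagram. The second, from (4), is to obtain lower bounds from disjoint covered edges.

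## 2. NOTATION AND RANDOM DIAGRAMS

All DAGs have vertex set $V=\{1,\dots,n\}$. Logarithms are to base 2. Constants implied by $O(\cdot)$ are absolute, and $x\asymp y$ means that $x=O(y)$ and $y=O(x)$.

The expert's DAG is $G_0=(V,E_0)$, and $F_v$ is the set of parents of $v$ in $G_0$. Write $k$ for the number of connected components of its skeleton and $t=|E_0|-n+k$ for its cycle rank.

As in (1), $\mathcal D(G_0)$ is the set of DAGs containing $G_0$. Two of its members are "vetting equivalent", $G\sim G'$, if they have the same skeleton and v-structures, that is, if they are Markov equivalent (10). Let $c(G)$ be the size of the vetting class of $G$. An edge of $G$ is "reversible" if it has the opposite direction in some member of this class. Let $u(G)$ be the number of reversible edges. These are the undirected edges of the partially directed graph that represents the class. Expert edges are never reversible, and $c(G)\le 2^{u(G)}$.

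The expert is "directionally informed" when $\hat G=G_0\cup G_{true}$ is acyclic, and the target of vetting is then the class of $\hat G$. The figure 3.7 gives all DAGs equal weight. Accordingly, we take $G_{true}$ to be uniform among the DAGs for which the expert is directionally informed. Each member of $\mathcal D(G_0)$ arises from exactly $2^{|E_0|}$ such DAGs, so **$\hat G$ is uniform on $\mathcal D(G_0)$**.

**Definition. (Average ambiguity).** The mean class size and the expected number of undirected edges are
$$\rho(G_0)=\frac{|\mathcal D(G_0)|}{|\mathcal D(G_0)/\!\sim|},\qquad \mu(G_0)=\mathbb E\,u(\hat G).$$
Their maxima over diagrams with $n$ vertices and at most $m$ edges are $\rho^*(n,m)$ and $\mu^*(n,m)$.

The sum of $1/c(G)$ over a class is one. Together with Jensen's inequality, this gives
$$\frac1{\rho(G_0)}=\mathbb E\frac1{c(\hat G)},\qquad \log\rho(G_0)\le \mathbb E\log c(\hat G)\le\mu(G_0).\tag{E1}$$

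We use two published results. An edge $x\to y$ is "covered" if $\mathrm{Pa}(y)=\mathrm{Pa}(x)\cup\{x\}$.

(K1) Reversing a covered edge gives a Markov equivalent DAG. If $G\ne G'$ are Markov equivalent, then some covered edge of $G$ has the opposite direction in $G'$ (11).

(K2) Let $\rho_n$ be the value of $\rho$ for the edgeless diagram, with $\rho_0=1$. Then $\rho_n$ converges to a finite limit $\rho_\infty$ (3, Theorem 1.3).

## 3. AMBIGUITY AFTER VETTING

Four results are proved in Sec. 4.

**I. (Few expert edges).** Along any sequence of diagrams with $n\to\infty$ and $|E_0|=o(n)$, we have $\rho(G_0)\to\rho_\infty$.

**II. (Undirected edges).** For $n\ge2$ and $0\le m\le\binom n2$,
$$\mu^*(n,m)\asymp\begin{cases} n/(n-m), & m\le n-n^{2/3},\\ n^{1/3}, & |m-n|\le n^{2/3},\\ \sqrt{m-n}, & m\ge n+n^{2/3}.\end{cases}$$
The same estimates hold for the maximum of $\mathbb E\log c(\hat G)$.

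**III. (Mean class size).** As $n\to\infty$:

(a) If $0\le m\le n-n^{2/3}$ and $a=\log\frac n{n-m}$, then
$$\log\rho^*(n,m)=\tfrac12a^2+O\big((a+1)\log(a+2)\big).$$

(b) If $m=n-n^\beta$ with $2/5\le\beta\le2/3$, then
$$\log\rho^*(n,m)=\big(\tfrac12\beta-\tfrac58\beta^2+o(1)\big)\log^2n.$$

(c) If $n-n^{2/5}\le m\le n+o(\log^4n)$, then
$$\log\rho^*(n,m)=\big(\tfrac1{10}+o(1)\big)\log^2n.$$

(d) If $n+\log^4n\le m\le\binom n2$, then $\log\rho^*(n,m)\asymp\sqrt{m-n}$.

**IV. (Ignoring the expert).** For every $G_0$, the expected number of edges of $G_{true}$ whose direction varies within its own Markov equivalence class is $O(1)$.

Since $\rho^*$ is non-decreasing in $m$, III(a) shows that it stays bounded if and only if $\limsup m/n<1$. Result IV identifies the source of the growth. Under the same distribution of true diagrams, unrestricted structure learning with an independence oracle leaves only boundedly many edges undirected on average. The growth in II is caused by keeping the expert's false edges.

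## 4. THEORETICAL PROPERTIES

We first describe the distribution of $\hat G$.

**Definition. (Canonical order).** List the vertices of a DAG by repeatedly taking the smallest unlisted vertex whose parents are all listed. Write $\sigma=(v_1,\dots,v_n)$ for the resulting order of $\hat G$.

Fix a topological order $(v_1,\dots,v_n)$ of $G_0$ and a position $i$. Scan $v_{i-1},v_{i-2},\dots$ until reaching a vertex that lies in $F_{v_i}$ or is larger than $v_i$. If the scan stops at a vertex $v_{i-\ell}\notin F_{v_i}$, call $i$ "constrained" and put
$$W_i=\{v_{i-\ell},\dots,v_{i-1}\},\qquad w_i=1-2^{-\ell}.$$
In all other cases put $w_i=1$. Thus $w_i\ge1/2$ always. Let $\phi_i=i-1-|F_{v_i}|$ be the number of predecessors of $v_i$ that are not expert parents.

**Proposition 1. (Distribution given the order).** The probability that $\sigma$ equals a given topological order of $G_0$ is proportional to $\prod_iw_i$. Given $\sigma$, the parent sets in $\hat G$ are independent. The set $\mathrm{Pa}(v_i)$ consists of $F_{v_i}$ and a uniformly random subset of the other predecessors, conditioned to meet $W_i$ if $i$ is constrained.

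*Proof:* A topological order of a DAG is canonical exactly when the following holds: whenever $j<i$ and $v_j>v_i$, the vertex $v_i$ has a parent among $v_j,\dots,v_{i-1}$. Only the largest such $j$ matters. The requirement is automatic unless $i$ is constrained, and then it says that $\mathrm{Pa}(v_i)$ meets $W_i$. Hence $\mathrm{Pa}(v_i)$ has $2^{\phi_i}w_i$ possible values, whatever the other parent sets are. Finally, $\sum_i\phi_i=\binom n2-|E_0|$ does not depend on the order. ∎

**Proposition 2. (Rearranging the order).** Suppose that $\sigma_1\sigma_2\sigma_3\sigma_4$ and $\sigma_1\sigma_3\sigma_2\sigma_4$ are both topological orders of $G_0$, where the segments may be empty. Then their probabilities differ by a factor of at most 64. Consequently, for $x\notin\{v_1,\dots,v_{i-1}\}$,
$$\mathbb P(v_i=x\mid v_1,\dots,v_{i-1})\ge\frac1{64n}\quad\text{if }F_x=\emptyset,\tag{E2}$$
$$\mathbb P(v_i=x\mid v_1,\dots,v_{i-1})\le\frac{128}n\quad\text{if $x$ is isolated in $G_0$ and }i\le n/2.\tag{E3}$$

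*Proof:* The factors $w_i$ belonging to $\sigma_1$ do not change. The $r$th vertex of any other segment has the same $r-1$ immediate predecessors in both orders. If its scan stops among these, its factor is unchanged. Otherwise both of its factors lie in $[1-2^{-r},1]$. Since
$$\prod_{r\ge1}(1-2^{-r})\ge\tfrac12\Big(1-\sum_{r\ge2}2^{-r}\Big)=\tfrac14,$$
each of the three segments changes the product by a factor of at most 4.

Now fix $v_1,\dots,v_{i-1}$ and $j\ge i$. If $F_x=\emptyset$, moving $x$ from position $j$ to position $i$ maps topological orders with $v_j=x$ injectively to those with $v_i=x$. If $x$ is isolated, this map is a bijection. Summing over the $n-i+1$ values of $j$ gives (E2) and (E3). ∎

Choose a set $R$ containing one source of $G_0$ from each of its $k$ components, and put $N_i=|R\cap\{v_1,\dots,v_{i-1}\}|$. At most one member of $R$ is an expert parent of $v_i$, so $\phi_i\ge N_i-1$. By (E2),
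$$\mathbb P(v_i\in R\mid v_1,\dots,v_{i-1})\ge\frac k{128n}\quad\text{whenever }N_i\le k/2.\tag{E4}$$

**Proposition 3. (Waiting times).** Let $0\le j_0\le k/4$ be an integer, and let $f$ be non-negative and non-increasing on the integers $j\ge j_0$. Whenever $N_{i_0}\ge j_0$,
$$\mathbb E\Big[\sum_{i\ge i_0}f(N_i)\,\Big|\,v_1,\dots,v_{i_0-1}\Big]\le\frac{132n}k\sum_{j\ge j_0}f(j).$$

*Proof:* By (E4), each value $j\le k/2$ is taken by $N_i$ at no more than $128n/k$ positions in expectation. Positions with $N_i>k/2$ contribute at most $nf(\lceil k/2\rceil)$. This is at most $(4n/k)\sum_{j\ge j_0}f(j)$, because there are at least $k/4$ integers from $j_0$ to $\lceil k/2\rceil$. ∎

Let $u_i$ be the number of reversible edges of $\hat G$ that point into $v_i$. Put
$$o_i=\max_{j<i}|F_{v_j}\cap F_{v_i}|,\qquad \psi_i=i-1-o_i\ge\phi_i,\qquad\theta=6/7,$$
with $o_1=0$.

**Proposition 4. (Reversible edges at one position).** $\mathbb E[u_i\mid\sigma]=O(\theta^{\psi_i})$.

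*Proof:* Write $v=v_i$. Suppose that $u_i>0$, and let $x=v_j$ be the last vertex of $\sigma$ for which $x\to v$ is a reversible edge. Choose $G'\sim\hat G$ containing $v\to x$. Every predecessor $z\ne x$ of $v$ satisfies three conditions in $\hat G$.

(i) *If $z\to v$, then $z$ and $x$ are adjacent.* Otherwise the v-structure $z\to v\leftarrow x$ would be missing from $G'$.

(ii) *If $z\in F_x$, then $z\to v$.* Otherwise $G'$ would have the new v-structure $z\to x\leftarrow v$.

(iii) *If $x\in F_z$, then $z\to v$ is absent.* Such an edge would not be reversible, since $z$ follows $x$. Then $G'$ would contain the cycle $x\to z\to v\to x$.

Fix $\sigma$ and a predecessor $x=v_j\notin F_v$ of $v$. We bound the probability that (i)-(iii) hold for all $z$. At the cost of a factor of 4, drop the conditioning in Proposition 1 from $\mathrm{Pa}(x)$ and $\mathrm{Pa}(v)$. The non-expert edges into $x$ and $v$ are now decided by independent fair coins. The conditions for $z$ involve only the edge $z\to v$ and the edge between $z$ and $x$, so they are independent for different $z$.

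Consider any $z\notin(F_x\cap F_v)\cup\{v_{j+1}\}$. There are four cases.

- If $z$ precedes $x$ and $z\notin F_x$, then (i) fails with probability at least $1/4$.
- If $z\in F_x\setminus F_v$, then (ii) fails with probability $1/2$.
- If $z$ follows $x$ and $x\notin F_z$, then $\mathbb P(x\to z)\le2/3$. Indeed, any set that $\mathrm{Pa}(z)$ is conditioned to meet either omits $x$ or has at least two elements. Hence (i) fails with probability at least $1/6$.
- If $x\in F_z$, then (iii) fails with probability at least $1/2$.

There are at least $\psi_i-2$ such vertices $z$. There are $\phi_i$ choices of $x$, and $u_i\le\phi_i$. Therefore
$$\mathbb E[u_i\mid\sigma]\le4\psi_i^2(5/6)^{\psi_i-2}=O(\theta^{\psi_i}).\qquad∎$$

*Proof of IV:* Given $\hat G$, the DAG $G_{true}$ is obtained by deleting each expert edge independently with probability $1/2$. Given $\sigma$, its parent sets are therefore independent uniform subsets of *all* predecessors, conditioned to meet $W_i$ at constrained positions.

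If the direction of $x\to v_i$ varies within the Markov equivalence class of $G_{true}$, then (i) holds in $G_{true}$ for every $z$. The first and third cases above now cover every $z\ne v_{j+1}$, so this has probability at most $4(5/6)^{i-3}$. The sum $\sum_i4i(5/6)^{i-3}$ converges. ∎

**Proposition 5. (A bound for every diagram).** Let $\kappa$ be the largest number of parents shared by two vertices of $G_0$. Then
$$\mu(G_0)=O\big(\min\{1+\kappa,\ n/k,\ 1+\sqrt t\,\}\big).$$

*Proof:* By Proposition 4 it suffices to bound $\mathbb E\sum_i\theta^{\psi_i}$. The first bound follows from $\psi_i\ge\max(0,i-1-\kappa)$. The second follows from $\psi_i\ge N_i-1$ and Proposition 3, with $i_0=1$ and $j_0=0$.

For the third, build the skeleton of $G_0$ by adding vertices in the order $\sigma$. Adding $v_i$ raises the cycle rank by $|F_{v_i}|$ minus the number of existing components that meet $F_{v_i}$. This increment is non-negative. It is also at least $o_i-1$, because $o_i$ of these parents are already joined through a common child.

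If $\psi_i<i/2$, the increment thus exceeds $i/2-2$. With $q$ such positions,
$$t\ge\sum_{i=1}^q(i/2-2)=q(q-7)/4,$$
so $q\le7+2\sqrt t$. The remaining positions contribute at most $\sum_i\theta^{i/2}=O(1)$. ∎

*Proof of I:* Let $T$ be the set of non-isolated vertices of $G_0$, so that $|T|=o(n)$. By (K2) we may assume that $T\ne\emptyset$. Relabel so that $T$ carries the largest labels. Let $A$ be the set of vertices outside $T$ that have no ancestor in $T$ in $\hat G$. The canonical order lists all of $A$ first, followed by a vertex of $T$.

*Step 1: $|A|\to\infty$ in probability.* Fix $p$ and take $n\ge4p$. Put $Q=\lfloor n/(4|T|+4)\rfloor$ and let $1\le q\le Q$. An order with $|A|=p$ has at least $n-p-q(|T|+1)\ge n/2$ segments of length $q$ that lie after position $p$ and avoid $T$. Moving one of them to the front gives a topological order of $G_0$ with $|A|=p+q$. Each resulting order arises in at most $n$ ways. Proposition 2 therefore gives
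$$\mathbb P(|A|=p+q)\ge\mathbb P(|A|=p)/128.$$
Summing over $q$ shows that $\mathbb P(|A|=p)\le128/Q\to0$.

*Step 2: with probability tending to one, every reversible edge points into $A$.* For fixed $p$ and large $n$ we have $k\ge n/2$ and $p\le k/4$. Proposition 4, Proposition 3 and (E4), in that order, give
$$\mathbb E\sum_{i>p}u_i=O\big(\mathbb E\,\theta^{N_{p+1}}\big)=O\Big(\big(1-\tfrac{1-\theta}{256}\big)^p\Big).$$
The claim follows from Step 1 on letting $n\to\infty$ and then $p\to\infty$.

*Step 3: reduction to the edgeless diagram.* No edge enters $A$ from outside. Replacing the subgraph $\hat G[A]$ by any other DAG on $A$ thus gives a member of $\mathcal D(G_0)$ with the same set $A$. Hence, given $A$, this subgraph is a uniformly random DAG.

Replacing it by a Markov equivalent DAG preserves the skeleton and the v-structures of $\hat G$. On the event of Step 2, every member of the vetting class arises in this way, so $c(\hat G)$ equals the size of the Markov equivalence class of $\hat G[A]$. By (E1), Step 1 and (K2),
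$$1/\rho(G_0)=\mathbb E[1/\rho_{|A|}]+o(1)\to1/\rho_\infty.\qquad∎$$

One family of diagrams supplies all the lower bounds that grow with $n$.

**Definition. (Ladder).** Let $h\ge1$, $s\ge0$ and $n\ge2h+s+1$. The "ladder" $H_{h,s}$ has $s$ isolated vertices and a sequence of $h$ pairs. Each vertex of a pair points to both vertices of every later pair. The two vertices of the last pair point to one further vertex, which is the only parent of each remaining vertex.

The ladder has $2h(h-1)+2+(n-s-2h-1)\le n-s+2h^2$ edges. Apart from isolated vertices, every topological order begins with the pairs in sequence. Call a pair "intact" if its vertices are consecutive in $\sigma$. Let $S$ be the sum of $2^{-j}$ over intact pairs, where $j$ is the number of isolated vertices preceding the pair.

**Proposition 6. (Covered edges in a ladder).** If $G_0=H_{h,s}$, then
$$\mathbb E[\log c(\hat G)\mid\sigma]\ge S/2,\qquad\mathbb E[1/c(\hat G)\mid\sigma]\le e^{-S/4}.$$

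*Proof:* Let $x,y$ be an intact pair, in that order, preceded by $j$ isolated vertices. Then $y$ has $j+1$ non-expert predecessors. The set $\mathrm{Pa}(x)\cup\{x\}$ is a possible value of $\mathrm{Pa}(y)$, since it contains $F_y$ and the immediate predecessor of $y$. By Proposition 1, $x\to y$ is a covered edge with conditional probability at least $2^{-j-1}$, independently for different pairs.

Reversing such an edge changes only the parent sets of its endpoints, so the others remain covered. If there are $X$ of them, (K1) gives $c(\hat G)\ge2^X$. Finally, $\mathbb E[X\mid\sigma]\ge S/2$ and $\mathbb E[2^{-X}\mid\sigma]\le\prod(1-2^{-j-2})\le e^{-S/4}$. ∎

*Proof of II:* A diagram with at most $m$ edges has $k\ge n-m$ and $t\le m-n+k$. The first upper bound follows from the term $n/k$ in Proposition 5. In the other two ranges, use that term if $k\ge n^{2/3}$, and otherwise use $t\le m-n+n^{2/3}$.

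By (E1) it remains to bound $\mathbb E\log c(\hat G)$ from below. First let $d=n-m\ge n^{2/3}$. If $d>n/1024$, the edgeless diagram suffices, because $v_1\to v_2$ is a covered edge with probability at least $1/2$.

Otherwise take $H_{h,s}$ with $s=2d$ and $h=\lfloor n/(1024d)\rfloor$. Since $2h^2\le n^2/d^2\le d$, it has at most $m$ edges. By (E3), an isolated vertex appears in the first $2h$ positions with probability at most $2h\cdot128s/n\le1/2$. Hence $S=h$ with probability at least $1/2$, and $\mathbb E\log c(\hat G)\ge h/4$.

The middle range follows by monotonicity from $d=\lceil n^{2/3}\rceil$. Finally, for $n+2\le m\le\binom n2$, take $s=0$ and $h=\lfloor\sqrt{(m-n)/2}\rfloor$. Then $2h+1\le n$ and $S=h$ always, so
$$\mathbb E\log c(\hat G)\ge h/2,\qquad\rho(H_{h,0})\ge e^{h/4}.\tag{E5}$$
This gives the last range. ∎

Near $m=n$, the quantity $\log\rho$ can be far smaller than $\mathbb E\log c(\hat G)$, because $\mathbb E[1/c(\hat G)]$ is dominated by rare orders. The next two propositions identify these orders: roughly, the $j$th member of $R$ appears by position $2^j$.

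**Proposition 7. (Diagrams with many components).** Let $n$ be large and $k\ge\log^2n$. Put $a=\log(n/k)$ and $b=\frac12\log(t+1)$. Then
$$\log\rho(G_0)\le\tfrac12a^2+O\big((a+1)\log(a+2)\big),\tag{E6}$$
$$\log\rho(G_0)\le ab-\tfrac12b^2+O(\log n\log\log n)\quad\text{if }b\le a.\tag{E7}$$

*Proof:* For (E6) take $J=\lfloor a\rfloor$ and $L=5+\lceil2\log(a+2)\rceil$. For (E7) take $J=\lfloor b\rfloor$ and $L=5+\lceil2\log\log n\rceil$. In both cases
$$J\le a,\qquad L+J\le k/4,\qquad L+2^J\le n,\qquad (L+J)^22^{-L}=O(1).$$

*Step 1: a favourable set of orders.* Let $\mathcal E$ be the event that $v_1<\dots<v_L$ all lie in $R$, and that $N_{L+2^j}\ge L+j$ for $1\le j\le J$. By (E2), the first requirement has probability at least
$$\binom kL(64n)^{-L}\ge\Big(\frac k{64nL}\Big)^L.$$
Suppose that $N_{L+2^j}\ge L+j$, where $0\le j<J$. Either the next requirement is already met, or (E4) shows that it is met during the next $2^j$ positions with conditional probability at least
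$$1-\Big(1-\frac k{128n}\Big)^{2^j}\ge2^{j-a-8}.$$
Multiplying these bounds gives
$$-\log\mathbb P(\mathcal E)\le aJ-\tfrac12J^2+O\big(L(a+\log L)\big).\tag{E8}$$

*Step 2: avoiding covered edges.* By (K1), $c(\hat G)=1$ if $\hat G$ has no covered edge outside $E_0$. Fix $\sigma\in\mathcal E$, reveal the parent sets in order, and put $g(x)=x2^{-x}$.

At most $\phi_i$ values of $\mathrm{Pa}(v_i)$ create such an edge into $v_i$. Their total conditional probability is at most $g(\phi_i)/w_i$. For $i\le L$ we have $w_i=1$, so this is at most $1/2$. For $i>L$ we have $\phi_i\ge L-1\ge4$, so it is at most $2g(\phi_i)\le1/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$,
$$\mathbb P(c(\hat G)=1\mid\sigma)\ge2^{-L-4Y},\qquad Y=\sum_{i>L}g(\phi_i).$$
By (E1) and Jensen's inequality,
$$\log\rho(G_0)\le-\log\mathbb P(\mathcal E)+L+4\,\mathbb E[Y\mid\mathcal E].$$
In view of (E8), it suffices to show that $\mathbb E[Y\mid\mathcal E]=O(1)$.

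*Step 3: bounding $Y$.* The function $g$ decreases on $[2,\infty)$. On $\mathcal E$, the positions $L<i<L+2^J$ therefore contribute at most
$$\sum_{j=0}^{J-1}2^jg(L+j-1)\le2J(L+J)2^{-L}=O(1).$$

For (E6), apply Proposition 3 with $f(j)=g(j-1)$, $j_0=L+J$ and $i_0=L+2^J$. This is permitted because $\mathcal E$ is determined by $v_1,\dots,v_{i_0-1}$. The later positions contribute $O(2^a(L+J)2^{-L-J})=O(1)$ in expectation.

For (E7), the later positions with $\phi_i\ge i/2$ contribute at most $\sum_{i>5}g(i/2)=O(1)$. If $\phi_i<i/2$ and $2^r\le i<2^{r+1}$, then $|F_{v_i}|\ge2^{r-1}$. The vertices before position $2^{r+1}$ span at most $2^{r+1}+t$ expert edges. Each $r$ thus accounts for at most $\min(2^r,\,4+2t/2^r)$ such positions, and their total number is $O(\sqrt t+\log n)$. Each contributes at most $g(L+J-1)=O(2^{-b}/\log n)$, so together they contribute $O(1)$. ∎

**Proposition 8. (Mean class size of a ladder).** Consider a ladder with $s\ge1$ and $h=2^J$, where $J$ is an integer and $0\le J\le a=\log(n/s)$. Then
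$$\log\rho(H_{h,s})\ge aJ-\tfrac12J^2-O\big((a+1)\log(a+2)\big).$$

*Proof:* Put $L=3+\lceil2\log(a+2)\rceil$. If $J\le L$, the claim follows from $\rho\ge1$. Otherwise, for $1\le j\le J-L$, let $\mathcal A_j$ be the event that the first $2^{j+L}$ positions contain at least $j$ isolated vertices.

Suppose that $\mathcal A_j$ fails. Since $2^{j+L}\le h$, these positions contain at least $(2^{j+L}-j)/2$ whole pairs. At most $j-1$ of these are not intact, so at least $2^{j+L-2}$ are intact. Each is preceded by at most $j-1$ isolated vertices. Hence $S\ge2^{L-1}$, and Proposition 6 gives
$$\mathbb E[1/c(\hat G)\mid\sigma]\le\exp(-2^{L-3})\le2^{-a^2}.$$

If every $\mathcal A_j$ holds, then the $j$th isolated vertex has position at most $2^{j+L}\le n/2$. A union bound over these positions, using (E3), gives
$$\mathbb P\Big(\bigcap_j\mathcal A_j\Big)\le\prod_{j=1}^{J-L}\Big(2^{j+L}\,\frac{128s}n\Big)\le2^{-aJ+J^2/2+8J+aL}.$$
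By (E1), $1/\rho(H_{h,s})$ is at most the sum of these two bounds. The claim follows because $aJ-J^2/2\le a^2$. ∎

*Proof of III:* Write $d=n-m$.

(a) Here $k\ge d\ge n^{2/3}$, so (E6) gives the upper bound. The lower bound is trivial if $d>n/8$. Otherwise apply Proposition 8 with $s=2d$ and $J=\lfloor\log(n/s)\rfloor$. This ladder has at most $m$ edges, since $2h^2\le n^2/d^2\le d$.

(b), (c) Define
$$\Phi(a,b)=\int_0^b\max(a-x,0)\,dx,\qquad\chi(\gamma)=\Phi(1-\gamma,\gamma/2).$$
Then $\chi(\gamma)=\gamma/2-5\gamma^2/8$ on $[0,2/3]$, and $\chi(\gamma)=(1-\gamma)^2/2$ on $[2/3,1]$. This function increases to $\chi(2/5)=1/10$ and decreases thereafter.

Let $G_0$ have at most $m$ edges. If $k<\log^2n$, then $t=o(\log^4n)$, and (E1) with Proposition 5 gives $\log\rho(G_0)=o(\log^2n)$.

Otherwise write $k=n^\gamma$. Since $t\le k+o(\log^4n)$, the parameters of Proposition 7 satisfy $a=(1-\gamma)\log n$ and $b\le\frac\gamma2\log n+O(\log\log n)$. That proposition gives
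$$\log\rho(G_0)\le\Phi(a,b)+o(\log^2n)\le(\chi(\gamma)+o(1))\log^2n.$$
This proves the upper bound in (c). It also proves the upper bound in (b), where $k\ge d$ forces $\gamma\ge\beta$.

For the lower bound in (b), take $s=2d$ and $J=\lfloor\frac12\log d\rfloor-1$. Then $2h^2\le d$, and $J\le\log(n/s)$ because $d\le n^{2/3}$. Proposition 8 gives $(\chi(\beta)+o(1))\log^2n$. The lower bound in (c) follows by monotonicity from $d=\lceil n^{2/5}\rceil$.

(d) The lower bound is (E5). For the upper bound, if $k\ge\log^2n$ then (E6) gives $\log\rho(G_0)=O(\log^2n)=O(\sqrt{m-n})$. Otherwise $t\le2(m-n)$, and (E1) with Proposition 5 applies. ∎

## 5. ADDITIONAL RESULTS FOR A COHORT DIAGRAM

Large classes arise from a diagram that a cautious expert might well draw. Suppose that three variables are measured at each wave of a cohort study. The expert lets every variable cause all variables in later waves, and draws no edges within a wave.

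A member of $\mathcal D(G_0)$ is then a choice of one of the 25 DAGs on each wave. Non-adjacent vertices lie in the same wave, and a v-structure whose collider lies in a later wave is determined by the skeleton. Hence two members are vetting equivalent exactly when they are Markov equivalent wave by wave. The 25 DAGs form 11 classes. Six of the DAGs have one reversible edge, nine have two and six have three. Therefore
$$\rho(G_0)=(25/11)^{n/3},\qquad\mu(G_0)=14n/25.$$

| Waves | Mean class size | Expected undirected edges |
|---|---|---|
| 2 | 5.17 | 3.36 |
| 4 | 26.7 | 6.72 |
| 10 | 3677 | 16.8 |

The figure 3.7 is thus exceeded with six variables.

This example also satisfies the additional assumption (A3) under which the PC-VET algorithm is analysed in (1). That assumption excludes a false expert edge $z\to y$ together with an overlooked edge $x\to y$ when $x$ and $z$ are non-adjacent in $G_0$. Here an overlooked edge lies within a wave, so $z\to x$ is always an expert edge.

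## 6. DISCUSSION

A false expert edge does not invalidate an adjustment set, but it can hide the v-structure that would have oriented a true edge. In the cohort diagram, vetting leaves linearly many edges undirected on average, whereas by IV the conditional independences determine the direction of all but boundedly many true edges. This suggests recording orientations before unsupported expert edges are restored. Proposition 5 gives a simple check in the other direction: the average ambiguity is bounded whenever the number of expert parents shared by any two variables is bounded.

Our results concern the target of vetting, and do not address estimation from finite samples or the output of PC-VET when (A3) fails. Results I-III apply unchanged if $G_{true}$ is uniform on $\mathcal D(G_0)$. In that case the expert errs only by omission, (A3) holds automatically, and large classes reflect the conditioning on $G_0$. We used uniform weights because they underlie the figure 3.7. They favour dense graphs, and sparse priors behave differently even without an expert (4).

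Two constants remain undetermined. Result III(d) and Sec. 5 show that the largest mean class size on $n$ variables is $2^{\Theta(n)}$, but we have not shown that the base $(25/11)^{1/3}$ is optimal. Result III(a) shows that $\rho_\infty$ is exceeded in the limit when $m/n$ is a constant close enough to one, but it does not locate the smallest such constant.
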